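# THE BEST DIVISION OF A REGRESSION DESIGN INTO TWO HALVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Víšek proposed to check a regression estimate by dividing the observations into two halves and comparing the two samples of residuals. We determine what the best division based on the carriers can achieve. Every nondegenerate design in $R^p$, $p\ge2$, can be halved (the mass of a point may be split) so that, in each direction, either the means of the halves differ or their variances differ from the overall variance by a fraction of at least $2/(p^2+3p+4)$. An explicit analysis of variance design shows that this bound is asymptotically exact, including the constant 2. For normal errors, and a sample size large compared with the dimension and the leverages, the best such fraction determines the exact asymptotic maximin power over all divisions and all two-sample tests. In that regime the worst designs need of order $p^4/\delta^4$ observations to reveal an error of size $\delta$. We also find the optimal rate for separately tested hyperplane divisions of bounded, centrally symmetric designs. Finally, every absolutely continuous law in $R^p$ has two halves whose projections are at Kolmogorov distance at least $1/(240p^3)$ in every direction.

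**AMS Subject Classification:** 62J05, 62J20, 62K05, 62C20.

**Key words and phrases:** Division of the design, comparison of residuals, maximin power, mass partitions.

## INTRODUCTION

Different robust methods may give very different estimates of one regression model. Víšek [18] suggested a way to decide among them. The observations are divided into two halves, and the densities of the residuals in the halves are compared by a weighted Hellinger distance. At the true coefficients the densities coincide, so a large distance speaks against the estimate.

The theorems of [18] concern the null distribution, and they leave the division arbitrary. It is observed there that the sensitivity of the method depends on the division, and that several divisions may be needed when there are several carriers. We ask how sensitive the method can become when both the division and the statistic are chosen in the best way. Throughout, the halves have equal size and are determined by the carriers alone, and there are $p\ge2$ carriers besides the intercept.

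A wrong estimate adds a linear function of the carriers to the residuals. The difference between the means of the halves reveals only one component of this function. The other $p-1$ components have to be recognized from variances or higher moments. For normal carriers one may separate the inner points from the outer ones. In a balanced factorial design, however, all points have the same Mahalanobis distance from the centre, and it is not obvious that any single division works.

We show that one always does, provided that the mass of a point may be shared between the halves. In the worst case the relative change of variance which can be guaranteed is $(2+o(1))/p^2$ (Theorem 1). The main part of this result is the construction of designs for which no division does better.

The same geometric quantity gives the exact asymptotic power of the best test. This holds for normal errors, when the sample size $2n$ is large compared with $p$ and the leverages (Theorem 2). The smallest detectable error is then never of smaller order than $n^{-1/4}$, and for the worst designs it is of order $pn^{-1/4}$. No change of kernel, bandwidth, weight or distance can improve this.

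Division by hyperplanes may be much worse. For a bounded, centrally symmetric design and an unknown error law, $k\le p$ hyperplanes tested separately cannot improve on the rate $n^{-1/(4\lceil p/k\rceil-2)}$, and some designs attain this rate (Theorem 3). On symmetric designs, one good division therefore does better than any $p-1$ hyperplanes used in this way. Lastly, we give a polynomial separation bound for absolutely continuous carriers without any moments (Theorem 4).

Comparing groups of observations in regression goes back to Wald [19] and to Goldfeld and Quandt [7]. Peters et al. [13] compare means and variances of residuals between given environments. It is known in dimension reduction [2] and in invariant learning [20] that second moments of two groups can reveal directions which their means miss. Partitions chosen from the data are studied in [3] and [5]. We know of no earlier guarantee for a single division which holds for every design and every direction.

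The closest geometric problem is ellipsoid fitting. Its dual asks for weights of sum zero whose matrix of second moments is definite [15]. For normal points the threshold $p^2/4$ for the number of points was recently established in [1], [11] and [12]. Such weights do not exist for a design lying on a centred ellipsoid. Our problem requires definiteness only where the means agree. This makes it solvable for every design, and we determine the worst possible margin.

## 1. DIVISIONS AND TESTS

We consider the model with deterministic carriers

$$Y_i=a+x_i^T\beta^0+\sigma e_i,\qquad i=1,\dots,2n, \tag{1.1}$$

where $x_i\in R^p$, $p\ge2$, and the $e_i$ are independent and identically distributed. Averages over the observations are written $\langle y\rangle=(2n)^{-1}\sum_i y_i$. Let $\mu_n$ be the empirical law of the carriers. We assume that its covariance matrix $\Sigma$ is nonsingular, and put

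$$R_n=\max_i|\Sigma^{-1/2}(x_i-\langle x\rangle)|,\qquad \Delta(\beta)=\sigma^{-1}|\Sigma^{1/2}(\beta-\beta^0)|.$$

A *division* is a vector $s\in\{-1,1\}^{2n}$ with $\langle s\rangle=0$. It may depend on all the carriers. A *two-sample test* for $s$ is a measurable function $\psi$, with values in $[0,1]$, of the residuals $r_i=Y_i-x_i^T\beta$ which is invariant under permutations within each half. Its value is the probability of rejecting $\beta$. For a given division, the test of [18] has this form.

Now let $\mu$ be any law on $R^p$ with a finite and nonsingular covariance matrix. A *fractional division* is a measurable function $g$ with $|g|\le1$ and $\int g\,d\mu=0$. Its halves are the laws $(1\pm g)\mu$. A division $s$ gives a fractional division of $\mu_n$ by averaging over equal carriers.

For an affine function $\ell$ write $\|\ell\|^2=\operatorname{Var}_\mu\ell$. The means of $\ell$ in the halves agree when $\int g\ell\,d\mu=0$, and its variances in the halves are then $\|\ell\|^2\pm\int g\ell^2d\mu$. Accordingly, we define

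$$\gamma(\mu,g)=\min\Big\{\Big|\int g\ell^2d\mu\Big|:\ \|\ell\|=1,\ \int g\ell\,d\mu=0\Big\},$$

$$\gamma(\mu)=\sup_g\gamma(\mu,g),\qquad \gamma_p=\inf_\mu\gamma(\mu).$$

On the space where $\int g\ell\,d\mu=0$, the form $\int g\ell^2d\mu$ does not change when a constant is added to $\ell$. Hence the minimum is attained and $\gamma(\mu)\le1$. A quadratic form without nontrivial zeros is definite. Thus, if $\gamma(\mu,g)>0$, we may change the sign of $g$ so that

$$\int g\ell^2d\mu\ge\gamma(\mu,g)\|\ell\|^2\quad\text{whenever}\quad\int g\ell\,d\mu=0. \tag{1.2}$$

We put $D=(p+1)(p+2)/2$, the dimension of the space of polynomials of degree at most two. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 2. THE WORST DESIGN

**THEOREM 1.** *There is an absolute constant $C$ such that, for all $p\ge2$,*

$$\frac{2}{p^2+3p+4}\le\gamma_p\le\frac{2+Cp^{-1/3}}{p^2}.$$

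*For all large $p$, the upper bound holds for $\gamma(\mu)$ with $\mu$ uniform on an explicit set of at most $p^2/2$ points.*

For the proof we prepare an assertion and two lemmas. The assertion is Auerbach's lemma. Its use to bound point evaluations, as in Lemma 1, is a standard device; see, e.g., [4].

**ASSERTION 1.** *A real normed space of finite dimension $d$ has a basis $P_1,\dots,P_d$ of unit vectors such that $\max_j|c_j|\le\|\sum_jc_jP_j\|$ for all real $c_1,\dots,c_d$.*

**LEMMA 1.** *Let $\mu$ have finite second moments. There are a point $x_0$ in the support of $\mu$ and a function $h$ with $|h|\le D$ such that $\int Ph\,d\mu=P(x_0)$ for all polynomials $P$ of degree at most two.*

Proof. These polynomials form a subspace of $L^1(\mu)$ of dimension $d\le D$. Evaluation at a point of the support is well defined on this subspace. Take the basis of Assertion 1. Since $\int\sum_j|P_j|\,d\mu=d$, some point $x_0$ of the support has $\sum_j|P_j(x_0)|\le d$. Hence $|P(x_0)|\le D\int|P|\,d\mu$ for every $P$ in the subspace. The Hahn–Banach theorem gives $h$. ∎

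The next lemma says that a good division cannot be strongly negative on two sets which are almost disjoint, if their indicators belong to the model.

**LEMMA 2.** *Let $g$ satisfy (1.2), and put $\gamma=\gamma(\mu,g)$ and $\nu(S)=\int_S(g-\gamma)\,d\mu$. Let $S$ and $T$ have the same measure $w$, and let their indicators agree $\mu$-almost everywhere with affine functions. Then*

$$\max\{\nu(S),\nu(T)\}\ge-|\nu(S\cap T)|-2\gamma w^2. \tag{2.1}$$

Proof. Consider the bilinear form

$$B(\ell,\ell')=\int g\ell\ell'\,d\mu-\gamma\operatorname{Cov}_\mu(\ell,\ell')$$

on affine functions. By (1.2) it is nonnegative on a subspace of codimension at most one. It is therefore not negative definite on any plane. We have

$$B(1_S,1_S)=\nu(S)+\gamma w^2,\qquad B(1_T,1_T)=\nu(T)+\gamma w^2,$$

$$B(1_S,1_T)=\nu(S\cap T)+\gamma w^2.$$

If (2.1) failed, both diagonal entries would be smaller than $-|B(1_S,1_T)|$. This $2\times2$ matrix would then be negative definite, a contradiction. ∎

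Proof of Theorem 1. *The lower bound.* Take $x_0$ and $h$ from Lemma 1 and put $g=(1-h)/(D+1)$. This is a fractional division. The condition $\int g\ell\,d\mu=0$ says that $\ell(x_0)=\int\ell\,d\mu$, and then

$$\int g\ell^2d\mu=\frac{\int\ell^2d\mu-\ell(x_0)^2}{D+1}=\frac{\|\ell\|^2}{D+1}.$$

Since $D+1=(p^2+3p+4)/2$, the lower bound follows.

*The design.* Take $K\ge4$ groups, each consisting of $q\ge2$ items. There is one design point for each unordered pair of items from different groups. Let $\mu$ be uniform on these

$$N=bq^2\ \text{points},\qquad b=K(K-1)/2.$$

A *block* is the set of all pairs joining two given groups. The *star* of an item is the set of all pairs containing it. A block has measure $1/b$, and a star has measure $u=2/(Kq)$.

Suppose that $Kq+b\le p+1\le N$. Choose a space of functions on the $N$ points which has dimension $p+1$ and contains the indicators of all blocks and stars. It contains the constants. Take a basis $1,\xi_1,\dots,\xi_p$ of this space and use $\xi_1,\dots,\xi_p$ as carriers. Their covariance matrix is nonsingular, and distinct pairs have distinct carriers. The model thus has an effect for each item and an effect for each pair of groups.

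*The upper bound.* Let $g$ be a fractional division with $\gamma=\gamma(\mu,g)>0$, with its sign chosen as in (1.2). The measure $\nu$ of Lemma 2 has total mass $-\gamma$.

Choose a block with the smallest value of $\nu$, and number the groups so that it joins groups 1 and 2. Blocks are disjoint, so by (2.1) every other block has $\nu$-measure at least $-2\gamma/b^2$. For $j=1,2$, let $U_j$ be the union of the blocks involving group $j$. Both sets contain the chosen block. Their complements are thus unions of other blocks, and

$$\nu(U_j)\le-\gamma+2\gamma/b,\qquad j=1,2.$$

The set $U_j$ is also the disjoint union of the $q$ stars of group $j$. Let $S_j$ be one of these stars with the smallest value of $\nu$. By (2.1), each of the others has $\nu$-measure at least $-2\gamma u^2$. Consequently,

$$\nu(S_j)\le-\gamma\,(1-2/b-2qu^2),\qquad j=1,2.$$

The stars $S_1$ and $S_2$ meet in a single point, so $|\nu(S_1\cap S_2)|\le(1+\gamma)/N$. A third application of (2.1) gives

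$$\gamma\big(1-2/b-2(q+1)u^2\big)\le(1+\gamma)/N.$$

We have $2/b\le6/K^2$, $\ 2(q+1)u^2\le6/K^2$ and $1/N\le1/K^2$. Therefore

$$\gamma(\mu)\le\frac{1}{N(1-13/K^2)}. \tag{2.2}$$

For large $p$ take $K=\lfloor p^{1/3}\rfloor$ and $q=\lfloor(p-b)/K\rfloor$. Then $N\le p^2/2$ and $N=\tfrac12p^2(1-O(p^{-1/3}))$, so (2.2) gives the upper bound. The finitely many remaining values of $p$ are covered by enlarging $C$. ∎

## 3. ASYMPTOTIC POWER OF THE BEST TEST

In this section the $e_i$ are standard normal, while $a$ and $\sigma$ are unknown. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. A test has level $\alpha$ if $E\psi\le\alpha$ at $\beta=\beta^0$, for all $a$ and $\sigma$. The maximin power is

$$\Pi_n(\delta)=\sup_{s,\psi}\ \inf\{E\psi:\ \Delta(\beta)\ge\delta\}.$$

The supremum is over all divisions and all two-sample tests of level $\alpha$, and the infimum is over $a$, $\sigma$ and $\beta$. The design and its dimension may change with $n$.

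**THEOREM 2.** *Let the errors be normal, let $p\ge2$, and suppose that*

$$p^4R_n=o(n^{1/4}). \tag{3.1}$$

*If $\sqrt n\,\gamma(\mu_n)\delta_n^2\to\lambda\in[0,\infty)$, then*

$$\Pi_n(\delta_n)\to\Phi(\lambda-z).$$

*If $\lambda>0$, the division and the test can be chosen so that, with probability at least $\Phi(\lambda-z)-o(1)$, all $\beta$ with $\Delta(\beta)\ge\delta_n$ are rejected simultaneously.*

The last statement covers estimates computed from the same data. Together with Theorem 1, the theorem gives the worst case.

**COROLLARY.** *Let the errors be normal, let $p\to\infty$, and let $2\sqrt n\,\delta_n^2/p^2\to\lambda\in[0,\infty)$. Every sequence of designs satisfying (3.1) has $\liminf\Pi_n(\delta_n)\ge\Phi(\lambda-z)$. For replicates of the designs of Theorem 1, with $n/p^{20}\to\infty$, we have $\Pi_n(\delta_n)\to\Phi(\lambda-z)$.*

Indeed, $\Pi_n$ is nondecreasing, which gives the first claim. Replication does not change the law of the carriers, and a uniform law on $N$ points has $R_n\le\sqrt N$. Here $\sqrt N\le p$, so (3.1) holds in the second claim.

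We prepare three lemmas. The first deals with the fact that residuals at a wrong $\beta$ are not identically distributed. Its proof adapts Stam's argument for sampling without replacement [17]. Sharper results of this kind are due to Han and Niles-Weed [8]. For a random variable $U$ put $f_U(y)=E\varphi(y-U)$.

**LEMMA 3.** *Let $t_1,\dots,t_n\in[-1/2,1/2]$, and let $U$ have their empirical law. Let $P$ be the law of independent variables $N(t_i,1)$ listed in a uniformly random order. Then*

$$\mathrm{KL}(P\,\|\,f_U^{\otimes n})\le4(1+\log n)\,EU^2.$$

Proof. Write $\varphi_i=\varphi(\cdot-t_i)$. By convexity,

$$A:=\frac1n\sum_i\chi^2(\varphi_i\|f_U)\le\frac1{n^2}\sum_{i,j}\big(e^{(t_i-t_j)^2}-1\big)\le4EU^2.$$

Apply the chain rule for the Kullback–Leibler divergence. By convexity, each term can only increase if we also condition on the indices already used. When $j$ indices remain, the conditional density of the next observation is then the average of $\varphi_i$ over a uniformly random $j$-element set. The variance formula for sampling without replacement bounds its expected $\chi^2$-divergence from $f_U$ by $A/j$. Since $\mathrm{KL}\le\chi^2$, summing over $j$ completes the proof. ∎

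The second lemma is the usual comparison of normal mixtures by their moments; see, e.g., [21].

**LEMMA 4.** *Let each of $U,U'$ be either bounded, or centred normal with variance less than 1. If $EU=0$, then*

$$\chi^2(f_{U'}\|f_U)\le e^{EU^2/2}\sum_{j\ge1}\frac{(EU^j-EU'^j)^2}{j!}.$$

Proof. Jensen's inequality gives $f_U\ge e^{-EU^2/2}\varphi$. Moreover, $\int\varphi(y-t)\varphi(y-t')\varphi(y)^{-1}dy=e^{tt'}$. Expanding the exponential shows that the series equals $\int(f_U-f_{U'})^2/\varphi$. The bound $e^{|tt'|}\le e^{(t^2+t'^2)/2}$ justifies termwise integration. ∎

For the rest of this section choose coordinates with $\langle x\rangle=0$ and $\Sigma=I$. Write

$$\gamma=\gamma(\mu_n),\qquad\omega=\Big(\frac{n^{1/4}}{p^4R_n}\Big)^{1/4},\qquad\varepsilon=\frac\gamma\omega.$$

Then $\omega\to\infty$ by (3.1), and $1/(2p^2)\le\gamma\le1$ by Theorem 1. For $g\in[-1,1]^{2n}$ put $L_g=\langle gx\rangle$ and $Q_g=\langle gxx^T\rangle$. We have $|L_g|\le1$, and the operator norm of $Q_g$ is at most 1.

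**LEMMA 5.** *Under (3.1), for all large $n$ there is a division $s$ such that every unit vector $\theta$ satisfies*

$$|L_s^T\theta|\ge\frac{\varepsilon^2}{2R_n}\qquad\text{or}\qquad\theta^TQ_s\theta\ge\gamma-8\varepsilon. \tag{3.2}$$

Proof. Take a fractional division $g_0$ satisfying (1.2) with $\gamma(\mu_n,g_0)\ge\gamma-\varepsilon$. Write $L_{g_0}=tu$ with $t\ge0$ and $|u|=1$. Then $\theta^TQ_{g_0}\theta\ge\gamma-\varepsilon$ for all unit vectors $\theta\perp u$. The function

$$g=(1-\varepsilon)g_0+\varepsilon\,u^Tx/R_n$$

is again a fractional division. It has $L_g=t'u$ with $t'\ge\varepsilon/R_n$, and $\|Q_g-Q_{g_0}\|\le2\varepsilon$.

Consider the vectors $g'\in[-1,1]^{2n}$ with $\langle g'\rangle=0$, $L_{g'}=L_g$ and $Q_{g'}=Q_g$. A vertex of this polytope has some number $j\le D$ of coordinates in $(-1,1)$. The other $2n-j$ coordinates are signs. The sum of the $j$ fractional coordinates is therefore an integer with the parity of $j$, and they can be replaced by signs with the same sum. We obtain a division $s$ with

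$$|L_s-L_g|\le DR_n/n,\qquad\|Q_s-Q_g\|\le DR_n^2/n.$$

By the definition of $\omega$, we have $DR_n^2/n=o(\varepsilon^2)$.

If $|u^T\theta|\ge\varepsilon$, the first inequality in (3.2) follows. Otherwise $\theta$ is within $2\varepsilon$ of a unit vector orthogonal to $u$. Then $\theta^TQ_{g_0}\theta\ge\gamma-5\varepsilon$, and the second inequality follows. ∎

Proof of Theorem 2. Write $\delta=\delta_n$, and note that $\delta^2=O(p^2n^{-1/2})$.

*No test does better.* Take any sequence of divisions and tests of level $\alpha$. By the definition of $\gamma$, there is a unit vector $\theta$ with $L_s^T\theta=0$ and $|\kappa|\le\gamma$, where $\kappa=\theta^TQ_s\theta$. Consider the alternative

$$r_i=e_i+t_i,\qquad t_i=\delta\,\theta^Tx_i.$$

In each half the $t_i$ have mean zero, and their variances in the two halves are $\tau_\pm^2=\delta^2(1\pm\kappa)$. Also $|t_i|\le R_n\delta\to0$.

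A random permutation within each half does not affect the test. Let $U_\pm$ have the empirical laws of the $t_i$ in the halves. Since $\delta^2\log n\to0$, Lemma 3 and Pinsker's inequality allow us to replace the halves by independent samples from $f_{U_+}$ and $f_{U_-}$. The power changes by $o(1)$.

Next let $U'_\pm\sim N(0,\tau_\pm^2)$. The first two moments of $U_\pm$ and $U'_\pm$ agree. For $j\ge3$, both $j$-th moments are at most $\tau_\pm^2(R_n\delta)^{j-2}\sqrt{j!}$ in absolute value. Lemma 4 gives

$$n\chi^2(f_{U'_\pm}\|f_{U_\pm})=O(n\delta^6R_n^2)=O(p^6R_n^2n^{-1/2})=o(1).$$

Up to another $o(1)$, the power is thus the power against two centred normal samples with variances $(1+\delta^2)(1\pm\eta)$, where $\eta=\delta^2\kappa/(1+\delta^2)$.

Compare this law with the null law under which all residuals are $N(0,1+\delta^2)$. Pass to a subsequence along which $\sqrt n|\eta|\to\lambda'$. Necessarily $\lambda'\le\lambda$. Under the null law the log-likelihood ratio is

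$$\frac\eta2\sum_is_i\Big(\frac{r_i^2}{1+\delta^2}-1\Big)-\frac{n\eta^2}2+o_P(1),$$

and it converges in distribution to $N(-\lambda'^2/2,\lambda'^2)$. By the Neyman–Pearson lemma the limiting power is at most $\Phi(\lambda'-z)$. Hence $\limsup\Pi_n(\delta_n)\le\Phi(\lambda-z)$.

*The bound is attained.* For $\lambda=0$ take $\psi\equiv\alpha$. For $\lambda>0$ take the division of Lemma 5 and put

$$S^2=\langle(r-\langle r\rangle)^2\rangle,\qquad T_1=\frac{\sqrt n\,\langle sr\rangle}{S},\qquad T_2=\frac{\sqrt n\,\langle s(r-\langle r\rangle)^2\rangle}{S^2}.$$

By invariance we may assume that $r_i=e_i+v^Tx_i$ with $|v|=\Delta(\beta)$. The vectors $\langle ex\rangle$ and $\langle sex\rangle$ have norms $O_P(\sqrt{p/n})$. Therefore, uniformly in $v$,

$$\begin{aligned}
S^2&=(1+|v|^2)(1+o_P(1)),\\
ST_1&=\sqrt n\,L_s^Tv+O_P(1),\\
S^2T_2&=\sqrt n\,v^TQ_sv+Z_n+O_P(\sqrt p)\,|v|+o_P(1),
\end{aligned} \tag{3.3}$$

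where $Z_n=\sqrt n\langle se^2\rangle$ converges in distribution to $N(0,1)$.

We reject when $|T_1|>\omega$ or $T_2>z_n$. At $v=0$ the law of $(T_1,T_2)$ does not depend on $a$ or $\sigma$. By (3.3) we can choose $z_n\to z$ so that the level is $\alpha$ for all large $n$.

Let $|v|\ge\delta$. Suppose that $v/|v|$ satisfies the first inequality in (3.2). Since $\delta\ge cn^{-1/4}$ for some $c>0$,

$$\frac{\sqrt n\,\varepsilon^2\delta}{R_n}\ge\frac{c\,n^{1/4}}{4p^4\omega^2R_n}=\frac{c\,\omega^2}4.$$

By (3.3), with probability tending to one we have $|T_1|>\omega$ for all such $v$.

Suppose instead that the second inequality holds. We have $\sqrt n\gamma\to\infty$ and $\sqrt n\gamma\delta/\sqrt p\to\infty$. Thus both $|v|^2$ and $\sqrt p\,|v|$ are $o(\sqrt n\gamma|v|^2)$, uniformly in $|v|\ge\delta$. By (3.3), for all such $v$ simultaneously,

$$S^2(T_2-z_n)\ge(1-o_P(1))\sqrt n\,\gamma|v|^2+Z_n-z-o_P(1)\ge\lambda+Z_n-z-o_P(1).$$

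The right-hand side is positive with probability tending to $\Phi(\lambda-z)$. ∎

**Remark 1.** Normality is not needed for attaining the rate. Let the errors have mean zero, variance one and fourth moment bounded by a known constant. Chebyshev's inequality gives (3.3) uniformly over this class, with $Z_n=O_P(1)$. If $z_n$ is replaced by a large constant, the test has asymptotic level at most $\alpha$. Under (3.1), its power tends to one whenever $\sqrt n\,\gamma(\mu_n)\delta_n^2\to\infty$.

## 4. DIVISIONS BY HYPERPLANES

A *hyperplane division* is one whose halves lie strictly on opposite sides of a hyperplane. A design is *symmetric* if $\mu_n$ is invariant under $x\mapsto-x$.

The method of [18] is intended for an unknown error law. Here it suffices to take $a=0$, $\sigma=1$ and the small class of error densities

$$\mathscr F=\{f_U:\ |U|\le1\}.$$

In this section, levels of tests refer to the whole of $\mathscr F$.

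**THEOREM 3.** *Fix $p\ge2$, $1\le k\le p$ and $\alpha\in(0,1)$, and put $m=\lceil p/k\rceil$.*

(i) *Take symmetric designs with $R_n=O(1)$, any $k$ hyperplane divisions, and for each division a two-sample test of level $\alpha$. If $n\delta_n^{4m-2}\to0$, there are $\beta_n$ with $\Delta(\beta_n)=\delta_n$ such that, under standard normal errors, each of the $k$ tests rejects $\beta_n$ with probability at most $\alpha+o(1)$.*

(ii) *There are a symmetric design, replicated as $n\to\infty$, and $k$ hyperplane divisions with two-sample tests of level $\alpha$ having the following property. If $n\delta_n^{4m-2}\to\infty$, the probability that at least one test rejects tends to one, uniformly over $\mathscr F$ and over $\Delta(\beta)\ge\delta_n$.*

The same exponents occur, also through matching of moments, in the estimation of finite mixtures [9].

Proof. (i) We may assume that $\Sigma=I$. The values of a linear function on the design are symmetric about zero. If the largest $n$ values are strictly separated from the smallest $n$, they are exactly the positive ones. Each division therefore has the form $s^{(j)}_i=\operatorname{sign}(w_j^Tx_i)$. It follows that

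$$M_{j,t}(v)=\langle s^{(j)}(v^Tx)^t\rangle$$

vanishes for even $t$.

The functions $M_{j,t}$ with $j\le k$ and $t=1,3,\dots,2m-3$ are odd, and there are $k(m-1)\le p-1$ of them. By the Borsuk–Ulam theorem they have a common zero $\theta$ on the unit sphere.

Take $\beta_n=\beta^0-\delta_n\theta$. Let $U$ have the empirical law of $\delta_n\theta^Tx_i$ over the whole design, and let $U'$ have its empirical law over either half of any of the divisions. Then $EU=0$, both variables are $O(\delta_n)$, and their first $2m-2$ moments agree. Lemma 4 gives

$$n\chi^2(f_{U'}\|f_U)=O(n\delta_n^{4m-2})\to0.$$

Also $\delta_n^2\log n\to0$, so Lemma 3 applies. For each division, the two unordered samples are thus within $o(1)$ in total variation of two independent unordered samples from $f_U$. For large $n$ we have $f_U\in\mathscr F$, which proves (i).

(ii) Take the $i$-th coordinate vector and its negative $2^{i-1}$ times each, for $i=1,\dots,p$, and replicate this design. Split the coordinates into $k$ nonempty sets $J_1,\dots,J_k$ of size at most $m$. Let $w_1$ be the vector of ones. For $j\ge2$, obtain $w_j$ from $w_1$ by changing the signs on $J_j$, and divide by the hyperplanes $w_j^Tx=0$.

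Suppose that $M_{j,t}(v)=0$ for all $j$ and all odd $t\le2m-1$. By subtraction,

$$\sum_{i\in J_j}2^{i-1}v_i^t=0\qquad(j\le k,\quad t=1,3,\dots,2m-1).$$

In each $J_j$, group the nonzero $v_i$ by their absolute value. There are at most $m$ groups. The Vandermonde determinant shows that $\sum2^{i-1}\operatorname{sign}v_i=0$ in each group. This is impossible for a nonempty set of distinct powers of two, so $v=0$. By compactness and homogeneity, for some $c>0$,

$$\max_{j\le k,\ t\le2m-1}|M_{j,t}(v)|\ge c|v|^{2m-1}\qquad(|v|\le1). \tag{4.1}$$

Let the $j$-th test reject when $\max_{t\le2m-1}|\langle s^{(j)}r^t\rangle|>C_1/\sqrt n$. For large $C_1$ it has level $\alpha$, by Chebyshev's inequality.

Under the alternative put $v=\beta^0-\beta$ and $A=\max(1,|v|)$. The variables $\langle s^{(j)}(r/A)^t\rangle$ have variances $O(1/n)$ and means

$$\sum_{l=1}^t\binom tl\,E(e_1/A)^{t-l}\,M_{j,l}(v/A).$$

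This is a triangular transformation with unit diagonal and uniformly bounded entries, so its inverse is uniformly bounded. By (4.1), one of the means is at least $c'\min(1,|v|)^{2m-1}$ in absolute value, with $c'>0$. Since $A\ge1$, Chebyshev's inequality completes the proof. ∎

**Remark 2.** For $k<p$, the rate in Theorem 3 is at best $n^{-1/6}$. By Remark 1, a single suitable division gives $n^{-1/4}$ for the same designs and the same class of errors. Theorem 3 does not cover procedures which use the intersections of halves from different divisions.

## 5. CARRIERS WITHOUT MOMENTS

When an estimate is grossly wrong, its residuals are dominated by a projection of the carriers. In robust regression these carriers need not have any moments. The next theorem shows that a single division still separates all projections.

**THEOREM 4.** *Let $\mu$ be an absolutely continuous law on $R^p$, $p\ge2$. There is a Borel set $A$ with $\mu(A)=1/2$ such that, for every $v\ne0$,*

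$$\sup_t\big|\mu(v^Tx\le t\mid A)-\mu(v^Tx\le t\mid A^c)\big|\ge\frac1{240p^3}.$$

We use the existence of the multivariate $t$-functional of location and scatter with $p$ degrees of freedom. See Kent and Tyler [10] and, for general laws, Dudley et al. [6].

**ASSERTION 2.** *Let $p\ge2$ and let $\mu$ give zero mass to every hyperplane. After an invertible affine change of coordinates, the weight $w(x)=2p/(p+|x|^2)$ satisfies*

$$\int w\,x\,d\mu=0,\qquad\int w\,xx^Td\mu=I.$$

Proof of Theorem 4. The statement is affine invariant, so we use the coordinates of Assertion 2. Taking the trace gives $\int|x|^2/(p+|x|^2)\,d\mu=1/2$. By Markov's inequality, the ball $B=\{|x|^2\le3p\}$ has measure at least $1/3$.

Apply Lemma 1 to $\mu$ conditioned on $B$. We obtain $x_0\in B$ and a function $h$ vanishing outside $B$, with $|h|\le3D$, such that $\int Ph\,d\mu=P(x_0)$ for all $P$ of degree at most two. Put $g=(1-h)/(3D+1)$. Then $|g|\le1$ and $\int g\,d\mu=0$.

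Fix a unit vector $v$, and let

$$t_0=v^Tx_0,\qquad\rho(t)=\min\{(t-t_0)^2,\,12p\}.$$

On $B$ the function $\rho(v^Tx)$ is a quadratic polynomial vanishing at $x_0$. Hence $\int\rho(v^Tx)h\,d\mu=0$.

We have $w\le2$ and $(|x|+\sqrt{3p})^2\le4(p+|x|^2)$. Thus $w(x)(v^Tx-t_0)^2\le2\rho(v^Tx)$ everywhere. By Assertion 2, the left-hand side has integral at least 1. Therefore

$$\int\rho(v^Tx)\,g\,d\mu\ge\frac1{2(3D+1)}.$$

The total variation of $\rho$ is $24p$, so integration by parts yields

$$\sup_t\Big|\int_{\{v^Tx\le t\}}g\,d\mu\Big|\ge\zeta:=\frac1{48p(3D+1)}\ge\frac1{240p^3}. \tag{5.1}$$

It remains to replace $g$ by a sign. The indicator of $\{v^Tx\le t\}$ depends continuously, in $L^1(\mu)$, on the point $(v,t)$ of the unit sphere in $R^{p+1}$. The half-spaces therefore have a finite $\zeta/4$-net in $L^1(\mu)$.

By Lyapunov's convexity theorem (see [14], Theorem 5.5 and its proof), some function $s$ with values $\pm1$ has the same integrals as $g$ over $R^p$ and over each set of the net. The integrals of $s$ and $g$ over any half-space then differ by at most $\zeta/2$. Take $A=\{s=1\}$. The difference of the conditional probabilities of a half-space $H$ equals $2\int_Hs\,d\mu$, so (5.1) gives the result. ∎

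**Remark 3.** The ham sandwich theorem [16] provides a half-space which treats several given measures alike. Theorem 4 goes in the opposite direction: it divides one measure into two which are distinguished by some half-space with any prescribed normal.

## 6. EXAMPLES

**EXAMPLE 1.** In the first example of [18], the carriers are drawn from the two triangles into which the diagonal $x_1=x_2$ cuts the square $[-1,1]^2$. Let $\mu$ be uniform on the square. Exchanging the coordinates exchanges the triangles and preserves $x_1+x_2$. An error of any size in the direction $(1,1)$ therefore gives the same population law of residuals in both halves.

Now take the inner square $[-2^{-1/2},2^{-1/2}]^2$ as one half and its complement as the other. In every direction the variances in the halves are $1/6$ and $1/2$, while the overall variance is $1/3$. This division has $\gamma(\mu,g)=1/2$.

**EXAMPLE 2.** Take the design of Section 2 with $K=10$ and $q=50$, using only the span of the blocks and stars. The proof of (2.2) applies without change. There are $N=112\,500$ points and $p=K(q-1)+b-1=534$ carriers, and

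$$6.97\cdot10^{-6}\le\gamma(\mu)\le1.03\cdot10^{-5}.$$

For comparison, let $\mu$ be standard normal and divide at the median $M$ of $|x|^2$. By rotational symmetry,

$$\gamma(\mu,g)=p^{-1}\int\big||x|^2-M\big|\,d\mu\sim2/\sqrt{\pi p},$$

which is about $0.05$ for $p=534$.

## 7. CONCLUSIONS

Under the assumptions of Theorem 2, the best possible power of a comparison of residuals in two halves is governed by the single number $\gamma(\mu_n)$. A comparison of means and variances attains that power. In the setting of the Corollary, the worst designs require

$$n\sim\big(z+\Phi^{-1}(\pi_0)\big)^2\,\frac{p^4}{4\delta^4}$$

observations in each half to give power $\pi_0\in(\alpha,1)$ against all errors of size at least $\delta$.

These power results are local. Condition (3.1) forces the critical error $\delta$ to tend to zero, and we do not claim the lower bound of order $p^4$ for errors of a fixed size. The lower bounds concern tests based on the residuals of the candidate under examination. They do not cover divisions which depend on the responses, or rules which combine the residuals of several candidates. Finally, we do not know whether the exponent 3 in Theorem 4 is optimal.
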